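\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amssymb, amsmath, amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
\LARGE
\textbf{Two-sided trace Lasso: a trace norm regularization \\
for blurred spikes without separation}
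\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10mm}

\begin{abstract}
When a sparse signal is seen through a blur, neighboring columns of the design matrix are almost collinear, and the usual fast rates for the $\ell_1$-norm require well separated spikes. We introduce the two-sided trace Lasso, a trace norm of $\Diag(\w)$ multiplied on both sides by matrices computed from the blur. Consider Gaussian noise of known level $\sigma$ and any one-dimensional periodic blur whose transfer function is supported on a band of $n$ frequencies, with log-concave modulus. We prove that this convex penalty has squared prediction error $O(\sigma^2 k \log(en/k))$ on any $k$ spikes, whatever their positions and amplitudes. The bound extends to all linear recurrences of order $k$. For a flat transfer function it matches the minimax lower bound, which closes the logarithmic gap left in a question of Nemirovski. In fixed dimension, we obtain the same rate for products of such blurs, and the rate $\sigma^2 k\log(ep/k)$ for $p$ candidate sources seen through any symmetric convex aperture. In contrast, for a suitable Gaussian blur on $p$ points, every fixed convex penalty that ignores signs, such as the trace Lasso, has worst-case error at least of order $\sigma^2p^{2/3}$ on two spikes.
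\end{abstract}

\section{Introduction}
Many signals are made of a few elementary components: stars in an image, lines in a spectrum, modes of a linear system. Statistically, the benefit of this structure does not depend on how the components are correlated. If the signal combines $k$ columns of a design with $p$ columns and the noise has level $\sigma$, exhaustive search has squared prediction error $O(\sigma^2k\log(ep/k))$. The Lasso~\cite{tibshirani} has a similar rate at a much lower computational cost, but only under conditions that limit the correlations~\cite{bickel}.

Deblurring violates these conditions. The columns are translates of one smooth function, and they approach each other as the grid is refined. The standard remedy is to assume that the true spikes are separated by a multiple of the width of the blur~\cite{candes, tbr}. This excludes the signals for which the blur matters most.

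Grave, Obozinski and Bach~\cite{grave} proposed to adapt the penalty to the design. Their trace Lasso $\|\X\Diag(\w)\|_*$ relaxes the rank of the selected columns instead of their number. They proved that its solution is unique, and left statistical guarantees and the application to deblurring for future work. We show that their norm cannot give the rate of exhaustive search in deblurring, but that their idea can, for two large classes of blurs, once $\Diag(\w)$ is multiplied on both sides.

Our results are the following. Throughout, the blur is known and the loss is the prediction error.
\begin{itemize}
\item In Section~\ref{sec:signs}, we exhibit a Gaussian blur for which every fixed convex penalty depending only on $|\w|$ loses a power of $p$.
\item In Sections~\ref{sec:family} and~\ref{sec:dual}, we define the two-sided trace Lasso and reduce its analysis, under Gaussian noise of known level, to two deterministic inequalities.
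\item In Section~\ref{sec:lc}, we prove these inequalities, with absolute constants, for every one-dimensional log-concave transfer function. This is our main result. It gives a convex estimator that is minimax up to a constant over the linear recurrences of order $k$, for all $k$ at once.
\item In Section~\ref{sec:ap}, we prove them for diffraction by any symmetric convex aperture, which includes the Airy pattern. The constants depend only on the dimension.
\item In Section~\ref{sec:random}, we treat Gaussian designs whose known covariance has one of these forms. We also recover every recurrence of order $k$ on $n$ points, stably, from $k\,\mathrm{polylog}(n)$ nonuniformly sampled values.
\end{itemize}

\paragraph{Notations.}
Vectors and matrices may be complex. We write $\mathbf{A}^*$ for the adjoint, $\langle\mathbf{A},\mathbf{B}\rangle=\tr(\mathbf{A}^*\mathbf{B})$, and $s_1(\mathbf{A})\ge s_2(\mathbf{A})\ge\dots$ for the singular values. The trace, Frobenius and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$, and $\|\cdot\|$ is the Euclidean norm. The diagonal matrix with diagonal $\w$ is $\Diag(\w)$, and $\oplus$ forms block-diagonal matrices. The letters $c$ and $C$ denote positive absolute constants. Errors are not divided by the number of observations.

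\section{Definition and properties of the two-sided trace Lasso}
Given a design $\X\in\CC^{n\times p}$, we observe
\[
\y=\theta+\sigma\g ,
\]
where $\theta\in\CC^n$ is unknown and the real and imaginary parts of $\g$ are independent standard Gaussian vectors. We estimate $\theta$ by $\X\hw$, where
\begin{equation}\label{eq:est}
\hw\in\argmin_{\w\in\mathcal W}\ \frac12\|\y-\X\w\|^2+\lambda\,\Omega(\w)
\end{equation}
and $\mathcal W$ is $\CC^p$ or $\R^p$. Real regression is a special case: if $\X$ is real and $\mathcal W=\R^p$, the imaginary part of the noise has no effect on $\hw$.

\subsection{Related work}
Coordinate-separable convex penalties miss the fast rate on some designs~\cite{zwj}. Kelner et al.~\cite{kkmr} recover it, up to logarithms, for Gaussian graphical models of small treewidth, by taking the $\ell_1$-norm after a change of basis that preserves sparsity. Their penalties correspond to diagonal matrices in Definition~\ref{def:lift} below.

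The ideal low-pass blur is the problem of line spectral estimation. The atomic norm gives the rate $\sigma^2k\log n$ when the frequencies are separated~\cite{tbr}. In the 1990s Nemirovski asked for the minimax risk over \emph{all} solutions of an unknown recurrence of order $k$, and for a tractable estimator; see~\cite{ostrovskii} for the history. Adaptive filtering gives a bound polynomial in $k$ and $\log n$~\cite{jn}. The best result we know is due to Ostrovskii~\cite[Eq.~(17)]{ostrovskii}, whose estimator has, with probability $1-\delta$, squared error at most
\begin{equation}\label{eq:ostr}
C\sigma^2\big(k\log(en)+\log(1/\delta)\big)\log^2(ek)\,\log(en/k).
\end{equation}
These results concern a flat transfer function.

By Kronecker's theorem, a sum of $k$ exponentials has Hankel matrices of rank at most $k$, and their trace norm is a classical penalty~\cite{chenchi, sof}. The analysis closest to ours is that of Cai et al.~\cite{cai}, who need no separation for Gaussian measurements. The plain Hankel matrix, however, is tied to one particular loss, the Euclidean norm with triangular weights. Our contribution is to find row and column weights that match a given blur while losing only a constant. Hankel operators with power weights are studied in~\cite{peller}. The function $\nu$ of Section~\ref{sec:ap} goes back to Macbeath~\cite{macbeath} and appears in the theory of Hankel operators on convex domains~\cite{bp}. The statistical arguments of Sections~\ref{sec:family} and~\ref{sec:dual} are standard: they combine those for the trace norm~\cite{klt} with those for sorted penalties~\cite{slope, blt}.

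\subsection{Penalties that ignore signs}\label{sec:signs}
The Lasso, the elastic net, the group Lasso and all the norms $\|\mathbf{P}\Diag(\w)\|_*$ of~\cite{grave} are unchanged when the signs of some coordinates are flipped. They charge the same price for the sum and for the difference of two neighboring spikes, although the blur almost erases the difference.

\begin{proposition}\label{prop:lower}
Let $p\ge3$ be odd, and let $\X\in\R^{p\times p}$ be the circular convolution with transfer function $\exp(-\omega^2/p^{4/3})$, $|\omega|<p/2$. Let $\lambda\Omega:\R^p\to\R$ be convex and invariant under sign changes. It may depend on $\X$ and $\sigma$, but not on $\theta$ or $\y$. Then the estimator~\eqref{eq:est} over $\R^p$ satisfies
\[
\sup\ \E\|\X\hw-\theta\|^2\ \ge\ c\,\sigma^2p^{2/3},
\]
where the supremum is over $\theta=\X\w$, with $\w\in\R^p$ having at most two nonzero entries.
\end{proposition}
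The proof is in Appendix~\ref{app:lower}. For the same design, Theorem~\ref{thm:rate} gives $O(\sigma^2\log p)$.

\subsection{A family of two-sided penalties}\label{sec:family}
The singular values of $\mathbf{P}\Diag(\w)\mathbf{Q}^\top$ do depend on the signs of $\w$, and its rank is still at most the size of the support.

\begin{definition}\label{def:lift}
A \emph{lift} of $\X$ with $r$ blocks, size $m$ and variance $v$ is a map
\[
\M(\w)=\bigoplus_{b=1}^r\mathbf{P}_b\Diag(\w)\mathbf{Q}_b^\top\ \in\CC^{m\times m}
\]
for which there is a finite or countable family of matrices $\Z_l$ such that
\begin{gather}
\|\M(\w)\|_F^2\ \le\ \|\X\w\|^2\ \le\ \sum_l|\langle\Z_l,\M(\w)\rangle|^2\qquad\text{for all }\w\in\CC^p,\label{eq:lift1}\\
\sum_l\Z_l\Z_l^*\preceq v\mathbf{I},\qquad\sum_l\Z_l^*\Z_l\preceq v\mathbf{I}.\label{eq:lift2}
\end{gather}
Given weights $\gamma_1\ge\dots\ge\gamma_m>0$, the \emph{two-sided trace Lasso} is
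\[
\Omega(\w)=\sum_{j=1}^m\gamma_j\,s_j(\M(\w)).
\]
\end{definition}
This definition depends on $\X$ only through $\X^*\X$. By~\eqref{eq:lift1}, $\Omega(\w)$ is a norm of $\X\w$, so~\eqref{eq:est} has a solution and $\X\hw$ is unique. Constant weights give the trace norm. Unless stated otherwise we take $\gamma_j=\sqrt{\log(3m/j)}$, which turns a factor $\log m$ into $\log(m/k)$. We measure the complexity of $\w$ by
\[
\Lambda(\w)^2=\sum_{j\le\rank\M(\w)}\gamma_j^2 .
\]
For these weights and $1\le k\le m$, the inequality $k!\ge(k/e)^k$ gives
\begin{equation}\label{eq:Lambda}
\rank\M(\w)\le rk\quad\Longrightarrow\quad\Lambda(\w)^2\le r\sum_{j\le k}\gamma_j^2\le rk\log(9m/k).
\end{equation}
This applies to every $\w$ with at most $k$ nonzero entries. The next inequality, proved in Appendix~\ref{app:rank}, takes the place of a restricted eigenvalue condition.

\begin{proposition}\label{prop:rank}
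For any nonincreasing weights and all $\w,\uu\in\CC^p$,
\[
\Omega(\uu)+\Omega(\w)-\Omega(\w+\uu)\le3\Lambda(\w)\,\|\X\uu\| .
\]
\end{proposition}

\subsection{Dual norm and oracle inequality}\label{sec:dual}
The matrices $\Z_l$ are not needed to compute the estimator. They serve to bound the noise in the dual norm.

\begin{proposition}\label{prop:dual}
Assume $\gamma_j\ge\sqrt{\log(3m/j)}$ for all $j$. There is a random variable $\tau\ge0$, with $\mathbb{P}(\tau>t)\le\frac12e^{-t^2/2}$ for $t\ge0$, such that
\[
\re\langle\g,\X\uu\rangle\le\sqrt{8v}\,\Omega(\uu)+\tau\|\X\uu\|\qquad\text{for all }\uu\in\CC^p .
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:lift1}, there is a contraction $T:\ell_2\to\CC^n$ that sends $(\langle\Z_l,\M(\uu)\rangle)_l$ to $\X\uu$ for all $\uu$. The matrices $\mathbf{Y}_i=\sum_l\overline{T_{il}}\,\Z_l$ satisfy $(\X\uu)_i=\langle\mathbf{Y}_i,\M(\uu)\rangle$. They also satisfy~\eqref{eq:lift2}, because $T$ is a contraction. With $\mathbf{G}=\sum_ig_i\mathbf{Y}_i$, we have $\langle\g,\X\uu\rangle=\langle\mathbf{G},\M(\uu)\rangle$.

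For Hermitian $\mathbf{A}_i$ and independent real standard Gaussian $\xi_i$, one has $\E\tr\exp(\sum_i\xi_i\mathbf{A}_i)\le\tr\exp(\frac12\sum_i\mathbf{A}_i^2)$~\cite{tropp}. We apply this to the Hermitian matrix with off-diagonal blocks $t\mathbf{G}$ and $t\mathbf{G}^*$, for which $\sum_i\mathbf{A}_i^2\preceq2vt^2\mathbf{I}$. This gives
\[
\E\sum_{j=1}^m\cosh\big(t\,s_j(\mathbf{G})\big)\le me^{vt^2}.
\]
Averaging over $t\sim\mathcal N(0,1/(4v))$ yields $\E\sum_je^{s_j(\mathbf{G})^2/(8v)}\le\sqrt2\,m$. Hence the set $\mathcal G$ of those $\g$ for which this sum is at most $3m$ has probability at least $1/2$. On $\mathcal G$ we have $s_j(\mathbf{G})\le\sqrt{8v}\,\gamma_j$ for all $j$, and von Neumann's trace inequality gives the claim with $\tau=0$. For general $\g$, take $\tau=\dist(\g,\mathcal G)$. The tail bound is the Gaussian isoperimetric inequality.
\end{proof}

\begin{proposition}\label{prop:oracle}
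Assume $\gamma_j\ge\sqrt{\log(3m/j)}$ and $\lambda\ge\sigma\sqrt{8v}$. For every $\theta$, with probability at least $1-\delta$,
\[
\|\X\hw-\theta\|^2\le\inf_{\w\in\mathcal W}\Big\{\|\X\w-\theta\|^2+18\lambda^2\Lambda(\w)^2\Big\}+4\sigma^2\log(1/\delta).
\]
\end{proposition}
\begin{proof}
Let $\uu=\hw-\w$. The optimality condition for~\eqref{eq:est}, followed by Propositions~\ref{prop:dual} and~\ref{prop:rank}, gives
\begin{align*}
\|\X\hw-\theta\|^2-\|\X\w-\theta\|^2
&\le2\sigma\re\langle\g,\X\uu\rangle+2\lambda\big(\Omega(\w)-\Omega(\hw)\big)-\|\X\uu\|^2\\
&\le2\big(3\lambda\Lambda(\w)+\sigma\tau\big)\|\X\uu\|-\|\X\uu\|^2
\ \le\ \big(3\lambda\Lambda(\w)+\sigma\tau\big)^2 .
\end{align*}
Finally, $\tau^2\le2\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\subsection{Optimization and choice of $\lambda$}
The penalty is a nonnegative combination of the Ky Fan norms $s_1+\dots+s_j$ of $\M(\w)$. Given the lift, \eqref{eq:est} is therefore a semidefinite program of size polynomial in $n$, $p$ and $m$. From now on we take $\lambda=\sigma\sqrt{8v}$, which depends neither on the sparsity nor on $\delta$. It remains to construct lifts for which $rv$ is bounded.

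\section{Log-concave blurs}\label{sec:lc}
Let $F$ be a set of $n$ consecutive integers, and let $h:F\to(0,\infty)$ be log-concave, that is, $h(\omega)^2\ge h(\omega-1)h(\omega+1)$. For arbitrary nonzero $z_1,\dots,z_p\in\CC$, consider the design
\[
(\X\w)_\omega=h(\omega)f(\omega),\qquad f(\omega)=\sum_{j=1}^pw_jz_j^\omega,\qquad\omega\in F .
\]
When $z_j=e^{-it_j}$, these are the Fourier coefficients of blurred spikes at positions $t_j$ on the circle. The phase of the transfer function plays no role. Examples include ideal low-pass and band-pass filters, the transfer functions $e^{-\omega^2/b^2}$ and $e^{-|\omega|/b}$, the Fej\'er kernel, and any cascade of these. The ratio $\max h/\min h$ is unrestricted.

\subsection{Construction of the lift}
Extend $V=-\log h$ linearly between integers, and let
\[
D(x,y)=V(x)+V(y)-2V\Big(\frac{x+y}2\Big)\ \ge0 .
\]
We cut $F$ from left to right into intervals $J_i=\{\alpha_i,\dots,\beta_i\}$, where $\beta_i$ is the largest $y\in F$ with $D(\alpha_i,y)\le1$. For $x\in J_i$, set
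\[
\ell_-(x)=x-\alpha_i+1,\qquad\ell_+(x)=\beta_i-x+1,\qquad a_\pm(x)=\frac{h(x)^{1/2}}{\ell_\pm(x)^{1/4}} .
\]
For $f\in\CC^F$, define two matrices indexed by $F\times F$ and their direct sum:
\begin{equation}\label{eq:hankel}
\HH^\pm(f)_{xy}=\begin{cases}a_\pm(x)\,a_\pm(y)\,f\big(\frac{x+y}2\big)&\text{if $x+y$ is even,}\\0&\text{otherwise,}\end{cases}
\qquad\M(f)=\frac{\HH^-(f)\oplus\HH^+(f)}{\sqrt{27}} .
\end{equation}
Sorting the indices by parity splits $\M(f)$ into four blocks. Each has the form $\mathbf{P}\Diag(\w)\mathbf{Q}^\top$, since $z^{(x+y)/2}=z^{\lfloor x/2\rfloor}z^{\lceil y/2\rceil}$ when $x+y$ is even.

\begin{theorem}\label{thm:lift}
For every log-concave $h$ and all nonzero $z_1,\dots,z_p$, Eq.~\eqref{eq:hankel} defines a lift of $\X$ with $4$ blocks, size $2n$ and variance $150$.
\end{theorem}
The proof, in Appendix~\ref{app:lift}, rests on two facts. The exponent $1/4$ leads to the integral $\int_0^Ldt/\sqrt{t(L-t)}=\pi$, which is the same at every scale, so the ends of an interval cost no logarithm. Log-concavity makes the interaction between $J_i$ and $J_{i'}$ decay like $e^{-|i-i'|}$. All the intervals can therefore share the same four blocks, whereas treating them separately would multiply the rank by their number.

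\subsection{Prediction error}
We state the statistical consequence in any dimension. Let $F=F_1\times\dots\times F_d\subset\ZZ^d$ be a box with $n$ points, and let $h(\omega)=\prod_ih_i(\omega_i)$, with each $h_i$ log-concave. Let $\M$ be the tensor product of the $d$ maps~\eqref{eq:hankel}, and let $\Omega$ be the associated penalty on $\CC^F$.

Denote by $\mathcal S_k$ the set of restrictions to $F$ of functions on $\ZZ^d$ that lie in some translation-invariant space of dimension at most $k$. It contains every sum of $k$ exponentials, on or off a grid, damped or not. For $d=1$ it consists of the solutions on $\ZZ$ of homogeneous linear recurrences with constant coefficients and order at most $k$.

\begin{theorem}\label{thm:rate}
Let $\hat f$ minimize $\frac12\|\y-hf\|^2+\sigma\sqrt{8\cdot150^d}\;\Omega(f)$ over $\CC^F$. For every $\theta\in\CC^F$, with probability at least $1-\delta$, for all $1\le k\le n$ and all $f\in\mathcal S_k$,
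\[
\|h\hat f-\theta\|^2\le\|hf-\theta\|^2+C^d\sigma^2k\log(en/k)+4\sigma^2\log(1/\delta).
\]
\end{theorem}
\begin{proof}
Write $f$ in the discrete Fourier basis of $F$, so that $\w\mapsto f$ is a bijection. Inequalities between positive semidefinite forms are preserved by tensor products. Using the tensor products of the matrices $\Z_l$ in~\eqref{eq:lift1} and~\eqref{eq:lift2}, we see that $\M$ is a lift with $4^d$ blocks, size $2^dn$ and variance $150^d$. Up to a scaling of rows and columns, each block has entries $f(\lfloor x/2\rfloor+\lceil y/2\rceil)$. Its rows are translates of $f$ evaluated at common points, so its rank is at most $k$ when $f\in\mathcal S_k$. We conclude with Proposition~\ref{prop:oracle} and Eq.~\eqref{eq:Lambda}.
\end{proof}

Take $d=1$ and $h=1$. The set $\mathcal S_k$ contains all the sequences with $k$ nonzero discrete Fourier coefficients. For $\delta\le1/4$, the classical lower bound for sparse vectors (see~\cite[Eq.~(6)]{ostrovskii}) then shows that no estimator can guarantee, with probability $1-\delta$, a squared error of smaller order than
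\[
\sigma^2\big(k\log(en/k)+\log(1/\delta)\big).
\]
By Theorem~\ref{thm:rate}, this is the order of the minimax risk in Nemirovski's problem, and a single semidefinite program attains it for all $k$ and $\delta$. Compared with~\eqref{eq:ostr}, the factor $\log^2(ek)\log(en/k)$ disappears and $\log(en)$ becomes $\log(en/k)$.

Other one-dimensional blurs can be treated piece by piece. Suppose that $F$ splits into $q$ intervals, on each of which $\tilde h\le h\le2\tilde h$ for some log-concave $\tilde h$. The direct sum of the lifts of these $\tilde h$ is a lift with $4q$ blocks and variance $600$, so the term $k\log(en/k)$ is multiplied by $O(q)$.

\section{Blur by a convex aperture}\label{sec:ap}
Optical blurs are usually not separable. Let $K\subset\R^d$ be a convex body with $K=-K$, and for $\omega\in K$ set
\[
B_\omega=\{u:\ \omega+u\in K,\ \omega-u\in K\},\qquad\nu(\omega)=\mathrm{vol}(B_\omega).
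\]
The function $\nu$ is proportional to the autocorrelation of the indicator of $K/2$. It is thus the transfer function of incoherent imaging through the aperture $K/2$, and a disc gives the Airy pattern. For distinct candidate positions $t_1,\dots,t_p\in\R^d$, the blurred sources have, after normalization, the Gram matrix
\begin{equation}\label{eq:gram}
(\X^*\X)_{jj'}=\int_K\nu(\omega)^2\cos\big(\omega^\top(t_j-t_{j'})\big)\,d\omega .
\end{equation}
Observing the whole image in white noise reduces to our model, by projection on the span of the blurred sources. Define
\[
\Gamma_{jj'}=\int_K\nu(x)^{1/2}\cos\big(x^\top(t_j-t_{j'})/2\big)\,dx,\qquad\M(\w)=2^{-d/2}\,\Gamma^{1/2}\Diag(\w)\,\Gamma^{1/2}.
\]

\begin{theorem}\label{thm:ap}
For every design satisfying~\eqref{eq:gram}, $\M$ is a lift with one block, size $p$ and variance $16^d$. Consequently, for every $\theta$, with probability at least $1-\delta$, for all $1\le k\le p$ and all $\w\in\mathcal W$ with at most $k$ nonzero entries,
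\[
\|\X\hw-\theta\|^2\le\|\X\w-\theta\|^2+144\cdot16^d\,\sigma^2k\log(9p/k)+4\sigma^2\log(1/\delta).
\]
\end{theorem}
The proof is in Appendix~\ref{app:ap}. In fixed dimension this is the guarantee of exhaustive search, even when the sources are far closer than the diffraction limit. Its order cannot be improved uniformly over the positions, because distant positions give an almost orthogonal design.

\section{Random observations}\label{sec:random}
The same penalties apply when there are few observations. Both results of this section are proved in Appendix~\ref{app:random}. The first concerns Gaussian designs, as in the experiments of~\cite{grave}. It covers, for instance, stationary covariates on a cycle with a known log-concave spectrum, whatever the condition number.

\begin{proposition}\label{prop:gauss}
Let $\Sigma$ be a real covariance matrix, and let $\Omega$ come from a lift of $\Sigma^{1/2}$ with $r$ blocks, size $m$ and variance $v$. Let $\mathbf{A}\in\R^{N\times p}$ have independent $\mathcal N(0,\Sigma)$ rows. Let $\y=\mathbf{A}\w+\xi$, where $\xi$ is independent of $\mathbf{A}$, the vector $\w\in\R^p$ has at most $k\le m$ nonzero entries, and $\Sigma\w\neq0$. Set $\Delta=1+\sqrt{72\,vrk\log(9m/k)}$. If $t>0$ and $N-1\ge4(\Delta+t)^2$, then with probability at least $1-5e^{-t^2/32}$, a minimizer $\hw$ of $\uu\mapsto\|\y-\mathbf{A}\uu\|+\sqrt{8v}\,\Omega(\uu)$ over $\R^p$ satisfies
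\[
\|\Sigma^{1/2}(\hw-\w)\|\le\frac{4(\Delta+t)}{N-1}\,\|\xi\| .
\]
\end{proposition}

The second concerns missing values. Take $d=1$, $h=1$ and the lift~\eqref{eq:hankel}. Draw $\omega_1,\dots,\omega_N$ independently from the distribution $\mu$ on $F$ proportional to $1/\min(\ell_-,\ell_+)$, and write $\|f\|_N^2=\frac1N\sum_i|f(\omega_i)|^2/\mu(\omega_i)$. Note that $\E\|f\|_N^2=\|f\|^2$.

\begin{theorem}\label{thm:sample}
Assume $N\ge3$ and $N\ge Ck\log(en)\big(\log(en)\log^3N+\log(2/\delta)\big)$. With probability at least $1-\delta$, the following holds for all $f\in\mathcal S_k$, $\varepsilon\ge0$ and $\y$ with $\|\y-f\|_N\le\varepsilon$:
\[
\hat f\in\argmin\big\{\|\M(f')\|_*:\ \|\y-f'\|_N\le\varepsilon\big\}\quad\Longrightarrow\quad\|\hat f-f\|\le4\varepsilon .
\]
\end{theorem}
The near-linear sample bounds of~\cite{tbsr, chenchi} assume separation or incoherence. Without such assumptions, sampling more densely near the ends was proposed in~\cite{chenprice}. The algorithm of~\cite{sswz}, for undamped signals in continuous time, is much faster than ours when $k$ is small, but uses about $k^4$ samples.

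\section{Conclusion}
Multiplying $\Diag(\w)$ on both sides turns the rank heuristic behind the trace Lasso into a convex penalty with the prediction guarantee of exhaustive search, for log-concave blurs in one dimension, their products, and symmetric convex apertures. Our bounds concern prediction only. The estimate $\hw$ need not be sparse, and the individual amplitudes of unseparated spikes cannot be recovered stably by any method~\cite{moitra}. We have not optimized the constants or run experiments. We leave open whether lifts with bounded $rv$ exist for all log-concave transfer functions in dimension two or more.

\begin{thebibliography}{99}\small
\bibitem{tibshirani} R.~Tibshirani. Regression shrinkage and selection via the Lasso. \emph{J. R. Stat. Soc. B}, 1996.
\bibitem{bickel} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.
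\bibitem{candes} E.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{tbr} G.~Tang, B.~Bhaskar and B.~Recht. Near minimax line spectral estimation. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem{grave} E.~Grave, G.~Obozinski and F.~Bach. Trace Lasso: a trace norm regularization for correlated designs. \emph{NIPS}, 2011.
\bibitem{zwj} Y.~Zhang, M.~Wainwright and M.~Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 2017.
\bibitem{kkmr} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021.
\bibitem{ostrovskii} D.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.
\bibitem{jn} A.~Juditsky and A.~Nemirovski. Nonparametric denoising of signals with unknown local structure, I and II. \emph{Appl. Comput. Harmon. Anal.}, 2009 and 2010.
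\bibitem{chenchi} Y.~Chen and Y.~Chi. Robust spectral compressed sensing via structured matrix completion. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{sof} Y.~Sun, S.~Oymak and M.~Fazel. Finite sample system identification: optimal rates and the role of regularization. \emph{L4DC}, 2020.
\bibitem{cai} J.-F.~Cai, X.~Qu, W.~Xu and G.-B.~Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. \emph{Appl. Comput. Harmon. Anal.}, 2016.
\bibitem{peller} V.~Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{macbeath} A.~Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 1952.
\bibitem{bp} K.~Bampouras and K.-M.~Perfekt. Besov spaces and Schatten class Hankel operators for Hardy and Paley--Wiener spaces in higher dimensions and convex domains. Preprint, 2024.
\bibitem{klt} V.~Koltchinskii, K.~Lounici and A.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 2011.
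\bibitem{slope} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su and E.~Cand\`es. SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 2015.
\bibitem{blt} P.~Bellec, G.~Lecu\'e and A.~Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 2018.
\bibitem{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015, Chapters 3 and 4.
\bibitem{tbsr} G.~Tang, B.~Bhaskar, P.~Shah and B.~Recht. Compressed sensing off the grid. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{chenprice} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
\bibitem{sswz} Z.~Song, B.~Sun, O.~Weinstein and R.~Zhang. Quartic samples suffice for Fourier interpolation. \emph{FOCS}, 2023.
\bibitem{moitra} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{STOC}, 2015.
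\bibitem{toh} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578, 2014.
\bibitem{sst} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\end{thebibliography}

\appendix
\newpage
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We may take the noise real. Write $\Phi=\lambda\Omega$, let $R$ be the supremum in the statement, and assume $R<\infty$. Set $b=p^{2/3}$ and $\mathbf{d}=\mathbf{e}_j-\mathbf{e}_{j+1}$, with indices modulo $p$. The number $\eta=\|\X\mathbf{d}\|$ does not depend on $j$, and Parseval's identity gives
\[
p\eta^2=\sum_{|\omega|<p/2}e^{-2\omega^2/b^2}|1-e^{2\pi i\omega/p}|^2\le\frac{Cb^3}{p^2}=C .
\]

We first show that all the subgradients of $\Phi$ are small. Take $\theta=t\X\mathbf{d}$ with $t>0$. The vector $\uu_t=\X^\top(\y-\X\hw)$ belongs to $\partial\Phi(\hw)$. Since the noise is centered,
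\[
\E\langle\mathbf{d},\uu_t\rangle=\langle\X\mathbf{d},\theta-\E\X\hw\rangle\le\eta\sqrt R .
\]
As $\X$ is invertible, $\uu_t$ and $\hw-t\mathbf{d}$ are bounded in $L^2$ uniformly in $t$. For any $\w_0$ and any $\uu\in\partial\Phi(\w_0)$, monotonicity gives $\E\langle\hw-\w_0,\uu_t-\uu\rangle\ge0$. Dividing by $t$ and letting $t\to\infty$, we get $u_j-u_{j+1}\le\eta\sqrt R$. The set of all subgradients of $\Phi$ is invariant under sign changes, so $|u_j|\le\eta\sqrt R$ for all $j$.

Now take $\theta=0$. The previous step gives $\|\X^\top(\sigma\g-\X\hw)\|\le\eta\sqrt{pR}\le C\sqrt R$. Let $\Pi$ be the projection on the frequencies $|\omega|\le b$. Its rank is at least $b$, and the eigenvalues of $\X$ on its range are at least $1/e$. Hence $\|\Pi(\sigma\g-\X\hw)\|\le C\sqrt R$, and
\[
\sigma\sqrt b\le\big(\E\|\sigma\Pi\g\|^2\big)^{1/2}\le(1+C)\sqrt R .
\]

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}
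Let $\mathbf{A}=\M(\w)$ have rank $\rho$, and let $\mathbf{U}=\M(\uu)$. Set $\gamma_j=s_j=0$ for $j>m$. Let $\mathbf{U}'$ be obtained by projecting $\mathbf{U}$, on the left and on the right, orthogonally to the column and row spaces of $\mathbf{A}$. Since $\mathbf{U}-\mathbf{U}'$ has rank at most $2\rho$, Weyl's inequality gives $s_j(\mathbf{U}')\ge s_{j+2\rho}(\mathbf{U})$.

Form $\mathbf{W}_1$ by replacing the nonzero singular values of $\mathbf{A}$ by $\gamma_1,\dots,\gamma_\rho$. Form $\mathbf{W}_2$ by replacing those of $\mathbf{U}'$ by $\gamma_{\rho+1},\gamma_{\rho+2},\dots$. These two matrices have orthogonal column spaces and orthogonal row spaces, so $s_j(\mathbf{W}_1+\mathbf{W}_2)\le\gamma_j$. By von Neumann's trace inequality,
\begin{align*}
\Omega(\w+\uu)&\ge\re\langle\mathbf{W}_1+\mathbf{W}_2,\mathbf{A}+\mathbf{U}\rangle\\
&\ge\Omega(\w)-\Lambda(\w)\|\mathbf{U}\|_F+\sum_{j\ge1}\gamma_{\rho+j}\,s_j(\mathbf{U}')\\
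&\ge\Omega(\w)-\Lambda(\w)\|\mathbf{U}\|_F+\Omega(\uu)-\sum_{j\le2\rho}\gamma_j\,s_j(\mathbf{U}).
\end{align*}
The last sum is at most $\sqrt2\,\Lambda(\w)\|\mathbf{U}\|_F$, and $\|\mathbf{U}\|_F\le\|\X\uu\|$ by~\eqref{eq:lift1}.

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}
We prove the required inequalities for every $f\in\CC^F$, with $\|hf\|$ in place of $\|\X\w\|$.

\subsection{The intervals}
For $x\le y$ in $F$,
\[
D(x,y)=\sum_{x<t<y}\min(t-x,\,y-t)\,\big(V(t-1)-2V(t)+V(t+1)\big).
\]
Indeed, both sides are linear in $V$, vanish on affine functions, and agree on the functions $(\cdot-t)_+$. The second differences of $V$ are nonnegative. Hence $D(x,y)\ge\sum_jD(x_j,x_{j+1})$ whenever $x\le x_1\le x_2\le\dots\le y$ in $F$.

Let $i(x)$ be the index of the interval containing $x$. By construction, $D(\alpha_i,\beta_i)\le1$, and $D(\alpha_i,\alpha_{i+1})>1$ for every interval but the last. Therefore
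\begin{equation}\label{eq:D}
D(x,y)\le1\ \text{ if }i(x)=i(y),\qquad D(x,y)\ge\big(|i(x)-i(y)|-1\big)_+\ \text{ for all }x,y .
\end{equation}

\subsection{The Frobenius norm}
Fix a sign $\epsilon\in\{-,+\}$. Grouping the entries of $\HH^\epsilon(f)$ by antidiagonals gives
\[
\|\HH^\epsilon(f)\|_F^2=\sum_{\omega\in F}|h(\omega)f(\omega)|^2\,S(\omega),\qquad S(\omega)=\sum_{x+y=2\omega}\frac{e^{-D(x,y)}}{\sqrt{\ell_\epsilon(x)\ell_\epsilon(y)}} .
\]
Write $(x,y)=(\omega-u,\omega+u)$. As $u$ increases, $i(x)$ does not increase and $i(y)$ does not decrease. The difference $j=i(y)-i(x)$ thus determines both intervals. Among the terms with a given $j$, the sum $L=\ell_\epsilon(x)+\ell_\epsilon(y)$ is constant, and $\ell_\epsilon(x)$ takes distinct values in $\{1,\dots,L-1\}$. By convexity of the integrand,
\[
\sum_{t=1}^{L-1}\frac1{\sqrt{t(L-t)}}\le\int_0^L\frac{dt}{\sqrt{t(L-t)}}=\pi .
\]
With~\eqref{eq:D}, we obtain
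\[
S(\omega)\le\pi\sum_{j\in\ZZ}e^{-(|j|-1)_+}=\pi\Big(1+\frac2{1-e^{-1}}\Big)<\frac{27}2 .
\]
Adding the two signs gives $\|\M(f)\|_F\le\|hf\|$.

\subsection{The variance}
For $\omega\in F$, let $\ell(\omega)=\min(\ell_-(\omega),\ell_+(\omega))$, and fix a sign $\epsilon=\epsilon(\omega)$ attaining this minimum. The set $U_\omega=\{u\in\ZZ:|u|\le\ell(\omega)/2\}$ has at least $\ell(\omega)$ elements. Each of them satisfies $|u|\le\ell(\omega)-1$, so $\omega-u$ and $\omega+u$ lie in the same interval as $\omega$.

Define $\Z_\omega$ to be zero except in the part of $\M$ corresponding to $\HH^\epsilon$, where it has the entries
\[
(\Z_\omega)_{xy}=\frac{\sqrt{27}\,h(\omega)}{|U_\omega|\,a_\epsilon(x)\,a_\epsilon(y)},\qquad(x,y)=(\omega-u,\omega+u),\quad u\in U_\omega .
\]
Then $\langle\Z_\omega,\M(f)\rangle=h(\omega)f(\omega)$, so the second part of~\eqref{eq:lift1} holds with equality.

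At these positions, $\ell_\epsilon(x)\ell_\epsilon(y)=\ell(\omega)^2-u^2$ and $D(x,y)\le1$. Hence
\[
(\Z_\omega)_{xy}^2=\frac{27\,e^{D(x,y)}\sqrt{\ell_\epsilon(x)\ell_\epsilon(y)}}{|U_\omega|^2}\le\frac{27e}{\ell(\omega)}\le\frac{75}{\ell(\omega)} .
\]
The matrix $\Z_\omega$ is real and symmetric, with at most one nonzero entry in each row. So $\Z_\omega^2$ is diagonal, and
\begin{equation}\label{eq:Zop}
\|\Z_\omega\|_{op}^2\le75/\ell(\omega).
\end{equation}

Finally, fix a sign $\epsilon$ and a row $x$, and let $L=\ell_\epsilon(x)$. If this row of $\Z_\omega$ is nonzero, then $i(\omega)=i(x)$, $\ell(\omega)=\ell_\epsilon(\omega)$ and $|L-\ell(\omega)|\le\ell(\omega)/2$. Such frequencies $\omega$ have distinct values of $\ell(\omega)$, all in $[2L/3,2L]$. The sum of the reciprocals of the integers in this range is $3/2$ for $L=1$, and at most $\frac3{2L}+\log3<2$ for $L\ge2$. Therefore $\sum_\omega\Z_\omega^2\preceq150\,\mathbf{I}$, which is~\eqref{eq:lift2}.

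\section{Proof of Theorem~\ref{thm:ap}}\label{app:ap}
We first work with integral operators on $L^2(K)$, identified with their kernels, and ignore the boundary of $K$. Let $f(\omega)=\sum_jw_je^{i\omega^\top t_j}$, so that $\|\X\w\|^2=\int_K|\nu f|^2$. Define
\[
H(x,y)=\nu(x)^{1/4}\nu(y)^{1/4}f\Big(\frac{x+y}2\Big).
\]
We use the variables $x=\omega+u$ and $y=\omega-u$. Then $dx\,dy=2^d\,d\omega\,du$, and $(x,y)\in K^2$ if and only if $u\in B_\omega$.

\subsection{The Frobenius norm}
Convexity of $K$ gives $\frac12(B_x+B_y)\subset B_\omega$. By the Brunn--Minkowski inequality,
\begin{equation}\label{eq:BM}
\nu(x)\nu(y)\le\nu(\omega)^2 .
\end{equation}
Therefore
\[
\|H\|_F^2=2^d\int_K|f(\omega)|^2\int_{B_\omega}\sqrt{\nu(\omega+u)\nu(\omega-u)}\,du\,d\omega\le2^d\|\X\w\|^2 .
\]

\subsection{The variance}
Let $\zeta(x,y)=(\nu(x)\nu(y))^{-1/4}$ if $u\in\frac12B_\omega$, and $\zeta(x,y)=0$ otherwise. Suppose $u\in\frac12B_\omega$. Since $B_\omega$ is convex and symmetric, both $B_x$ and $B_y$ contain $\frac12B_\omega$. This has two consequences. First, $\nu(x)\ge2^{-d}\nu(\omega)$, so~\eqref{eq:BM} gives $\nu(y)\le4^d\nu(x)$ and $\zeta(x,y)^2\le2^d/\nu(y)$. Second, $x=y+2u$ lies in $y+2B_y$, a set of volume $2^d\nu(y)$. Hence
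\begin{equation}\label{eq:zeta}
\int_K\zeta(x,y)^2\,dx\le4^d\qquad\text{for all }y .
\end{equation}

Let $(\varphi_l)$ be a real orthonormal basis of $L^2(K)$, and set $Z_l(x,y)=\varphi_l(\omega)\zeta(x,y)$. These kernels are real and symmetric. They are square integrable, because $\zeta^2\le2^d/\nu(\omega)$. As $\frac12B_\omega$ has volume $2^{-d}\nu(\omega)$,
\[
\langle Z_l,H\rangle=\int_K\varphi_l\,\nu f,\qquad\text{and so}\qquad\sum_l|\langle Z_l,H\rangle|^2=\|\X\w\|^2 .
\]
For $\psi\in L^2(K)$, we apply Parseval's identity in the variable $\omega=(x+y)/2$ at fixed $x$, and then~\eqref{eq:zeta}:
\[
\sum_l\|Z_l\psi\|^2=2^d\int_K\int_K\zeta(x,y)^2|\psi(y)|^2\,dy\,dx\le8^d\|\psi\|^2 .
\]

\subsection{Reduction to matrices}
Let $\Psi:\CC^p\to L^2(K)$ have columns $\nu(x)^{1/4}e^{ix^\top t_j/2}$. Then $H=\Psi\Diag(\w)\overline\Psi^{\,*}$ and $\Psi^*\Psi=\Gamma$, which is real and positive definite. Write $\Psi=J\,\Gamma^{1/2}$, where $J$ is an isometry. Its complex conjugate $\overline J$ is also an isometry, and $H=2^{d/2}J\M(\w)\overline J^{\,*}$. The matrices $\Z_l=2^{d/2}J^*Z_l\overline J$ then satisfy~\eqref{eq:lift1} and~\eqref{eq:lift2} with $v=2^d\cdot8^d$. The error bound follows from Proposition~\ref{prop:oracle} and Eq.~\eqref{eq:Lambda}.

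\section{Proofs for Section~\ref{sec:random}}\label{app:random}
\subsection{Proposition~\ref{prop:gauss}}
We use~\cite[Theorem 3.1]{toh}, in the following normalization. Let $\Phi$ be a convex function on a Euclidean space, let $\mathbf{x}_0$ be a point that does not minimize it, and let $\Delta_0^2=\E\dist(\g,\partial\Phi(\mathbf{x}_0))^2$ for a real standard Gaussian $\g$. Let $\mathbf{A}_0$ be a standard Gaussian matrix with $N$ rows, and let $\y=\mathbf{A}_0\mathbf{x}_0+\xi$ with $\xi$ independent of $\mathbf{A}_0$. For $0<t<\sqrt{N-1}-\Delta_0$, with probability at least $1-5e^{-t^2/32}$, a minimizer $\hat{\mathbf{x}}$ of $\|\y-\mathbf{A}_0\mathbf{x}\|+\Phi(\mathbf{x})$ satisfies
\[
\|\hat{\mathbf{x}}-\mathbf{x}_0\|\le\frac{2\|\xi\|}{\sqrt N}\cdot\frac{\Delta_0+t}{\sqrt{N-1}-\Delta_0-t} .
\]

We apply this on the range of $\Sigma$, with $\Phi(\Sigma^{1/2}\uu)=\sqrt{8v}\,\Omega(\uu)$ and $\mathbf{x}_0=\Sigma^{1/2}\w$. It suffices to show that $\Delta_0\le\Delta$. View $\g$ as the real part of a complex Gaussian vector, projected on this range. By Propositions~\ref{prop:dual} and~\ref{prop:rank}, for all $\mathbf{x}$,
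\[
\langle\g,\mathbf{x}\rangle\le\Phi(\mathbf{x}_0+\mathbf{x})-\Phi(\mathbf{x}_0)+\kappa\|\mathbf{x}\|,\qquad\kappa=\tau+3\sqrt{8v}\,\Lambda(\w).
\]
By the sum rule for subdifferentials, $\dist(\g,\partial\Phi(\mathbf{x}_0))\le\kappa$. We conclude with $\E\tau^2\le1$ and Eq.~\eqref{eq:Lambda}.

\subsection{Theorem~\ref{thm:sample}}
We use~\cite[Theorem 1]{sst} for the square loss. Let $\mathcal F$ be a class of real functions bounded by $B$, and let
\[
\mathcal R=\sup_{\omega_1,\dots,\omega_N}\E\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_i\epsilon_i\phi(\omega_i)\Big| ,
\]
where the $\epsilon_i$ are independent random signs. That theorem implies that, with probability at least $1-\delta$, every $\phi\in\mathcal F$ satisfies
\[
\E\phi(\omega_1)^2\le\frac2N\sum_i\phi(\omega_i)^2+C\Big(\mathcal R^2\log^3N+\frac{B^2\log(2/\delta)}N\Big).
\]

Take $\mathcal F=\{\re f/\sqrt\mu:\ \|\M(f)\|_*\le1\}$. We have $f(\omega)/\sqrt{\mu(\omega)}=\langle\mathbf{Y}_\omega,\M(f)\rangle$ with $\mathbf{Y}_\omega=\Z_\omega/\sqrt{\mu(\omega)}$. By~\eqref{eq:Zop},
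\[
\|\mathbf{Y}_\omega\|_{op}^2\le75\sum_{x\in F}\frac1{\ell(x)}\le150\log(en)=:B^2 .
\]
For matrices of size $2n$ and norm at most $B$, one has $\E\|\sum_{i\le N}\epsilon_i\mathbf{Y}_{\omega_i}\|_{op}\le B\sqrt{2N\log(4n)}$~\cite{tropp}. Thus $\mathcal R^2\le2B^2\log(4n)/N$. We apply the result above to $f$ and to $-if$, and use homogeneity. If the constant in the assumption on $N$ is large enough, we obtain
\begin{equation}\label{eq:re}
\|u\|^2\le2\|u\|_N^2+\frac1{72k}\|\M(u)\|_*^2\qquad\text{for all }u\in\CC^F .
\end{equation}

Now let $u=\hat f-f$. Since $f$ is feasible, $\|u\|_N\le2\varepsilon$ and $\|\M(\hat f)\|_*\le\|\M(f)\|_*$. The matrix $\M(f)$ has rank at most $4k$, so Proposition~\ref{prop:rank} with unit weights gives $\|\M(u)\|_*\le6\sqrt k\,\|u\|$. By~\eqref{eq:re}, $\|u\|^2\le8\varepsilon^2+\frac12\|u\|^2$, that is, $\|u\|\le4\varepsilon$.

\end{document}
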